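# Cellular storage without a known time horizon: doubling the enzyme speed replaces foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal split between enzyme and storage production depends on a terminal time that a cell cannot know. We ask how much faster its enzymes must be for a single trajectory to match the original optimum at every terminal time. For the minimal storage model we find the exact answer: a factor $1.477\ldots$ covers all parameter values for final biomass, and $1.386\ldots$ does so for integrated biomass. We then prove that a factor $2$ suffices in every enzyme-constrained network with irreversible synthesis and unlimited nutrient, whereas no factor below the golden ratio does for final biomass. With a factor $1+\varepsilon$, the fraction of the optimal gain that can be guaranteed in all networks is $(4+o(1))\,\varepsilon/\ln(1/\varepsilon)$. If the nutrient is limited and yields differ by a factor $Q$, speed alone is not enough, and the nutrient must be increased by exactly the factor $1+\ln Q$ in the worst case.

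## 1. Introduction

A growing cell divides its synthetic capacity between catalysts, which pay off later, and compounds that only add mass. Dynamic enzyme-cost flux balance analysis (deFBA) predicts this division by maximizing biomass over a prescribed time interval (Waldherr et al., 2015). For a network with one enzyme and one storage compound, Waldherr and Lindhorst (2017) showed how strongly the prediction depends on that interval. If storage is the faster way to gain mass and nutrient is abundant, the optimal cell stops making enzyme a fixed time before the end.

This dependence has been addressed in two ways. Lindhorst et al. (2016, 2018) use a receding horizon, chosen long enough to remove the storage phase. In plant life history theory, where a similar switch is optimal (Cohen, 1971), King and Roughgarden (1982) give the terminal time a probability distribution and obtain graded allocation. Neither approach guarantees a good outcome for every terminal time.

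Our goal is to measure what knowing the terminal time is worth, in units of catalytic speed. We multiply all catalytic constants by $\alpha$ and look for one trajectory that has, at every time, as much biomass as the original network could reach by aiming at that time. Such a trajectory also matches the original optimum for integrated biomass, with any horizon and any discounting.

The idea of trading speed for information comes from scheduling (Kalyanasundaram and Pruhs, 2000). The closest general result is due to Russell and Zilberstein (1991): restarting a procedure with doubled deadlines removes the need to know the deadline, at the price of a factor $4$ in speed. This factor is optimal for deterministic restarts of general procedures (Zilberstein et al., 2003). Their construction applies to our networks as well. We halve the factor by showing that the optimal biomass is a convex function of the terminal time and that the network can follow each of its tangents. We also construct networks that limit further improvement, with matching bounds as $\alpha\to1$.

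## 2. Model

Let $x$ be the vector of macromolecule amounts and $v$ the vector of reaction fluxes. Irreversibility and the quasi steady state of the metabolites confine $v$ to a polyhedral cone $C$ of nonnegative vectors. A locally integrable flux on $[0,\infty)$ is *$\alpha$-admissible* if, almost everywhere,

$$
\dot x=Sv,\qquad v\in C,\qquad Hv\le\alpha x,\qquad x(0)=x_0\ge0. \tag{1}
$$

The matrix $H\ge0$ contains the reciprocal catalytic constants, with zero rows for storage compounds. Every flux needs some enzyme, so $Hv\ne0$ for $v\in C\setminus\{0\}$. We assume $S\ge0$, which means that macromolecules are not consumed. The speed is $\alpha\ge1$, and nutrient is unlimited until Section 4.5.

For weights $b\ge0$, the biomass gain is $B_v(t)=b^{\mathrm T}(x(t)-x_0)$. A cell with speed $1$ that knows the terminal time $T$ obtains

$$
G(T)=\max_v B_v(T),\qquad V(T)=\max_v\int_0^TB_v(t)\,dt,
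$$

where $v$ ranges over the $1$-admissible fluxes. Up to a term independent of $v$, the second objective is that of deFBA.

Let $c(\alpha)$ be the supremum of all $c$ for which some $\alpha$-admissible flux satisfies

$$
B_v(T)\ge c\,G(T)\qquad\text{for all }T\ge0. \tag{2}
$$

Define $\bar c(\alpha)$ in the same way from the requirement $\int_0^TB_v\ge cV(T)$ for all $T$. Since $V(T)\le\int_0^TG$, we have $\bar c\ge c$. The infima over all networks, weights and initial states are denoted by $c_*(\alpha)$ and $\bar c_*(\alpha)$.

The *minimal network* of Waldherr and Lindhorst (2017) has an enzyme $E$ and a storage compound $M$, with rate constants $k_E,k_M$ and weights $b_E,b_M$. We use $1/k_E$ as the unit of time and the initial enzyme mass as the unit of mass. The enzyme mass $y$ and the added storage mass $m$ then satisfy

$$
\dot y=\alpha uy,\qquad \dot m=\alpha\rho wy,\qquad u,w\ge0,\qquad u+w\le1, \tag{3}
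$$

with $\rho=k_Mb_M/(k_Eb_E)$ and $B=y-1+m$. If $\rho\le1$, exponential growth is optimal for all $T$. We therefore assume $\rho>1$ and put $\theta=1-1/\rho\in(0,1)$.

## 3. Background in optimal growth

We use three elementary properties of (1).

1. *Compactness.* On $C$, the norm $|v|$ is bounded by a multiple of $|Hv|$. By Gronwall's inequality, the $\alpha$-admissible fluxes are uniformly bounded on bounded intervals. They form a convex set that is sequentially compact for local weak-$*$ convergence, under which the states converge pointwise. In particular, the maxima above exist and $G(T)=O(T)$ as $T\to0$.

2. *Time scaling.* A flux $v(t)$ is $1$-admissible if and only if $\alpha v(\alpha t)$ is $\alpha$-admissible.

3. *Restarts.* An admissible flux, multiplied by any $\omega\in[0,1]$, can be started from any state $x_1\ge x_0$. Indeed, if it produces the increment $\Delta(t)$, then $\omega(x_0+\Delta)\le x_1+\omega\Delta$. Since states never decrease, initial pieces of admissible fluxes can be concatenated. By the uniform bound, the restart times may accumulate at $0$.

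We also use Propositions 2 and 3 of Waldherr and Lindhorst (2017). They state that in (3) with $\alpha=1$, the integrated biomass is maximized by $u=1$ up to time $(T-2\theta)_+$ and $w=1$ afterwards. Integration shows that $V$ is continuously differentiable, with $V(0)=V'(0)=0$ and

$$
V''(T)=\begin{cases}\rho,&T<2\theta,\\ \rho(1+\theta)e^{T-2\theta},&T>2\theta.\end{cases} \tag{4}
$$

For final biomass in (3), let $p'=\max\{p,\rho\}$ with $p(0)=1$. Then $p(T-t)y(t)+m(t)$ is nonincreasing at speed $1$. It is constant for the control that switches from $u=1$ to $w=1$ at time $(T-\theta)_+$. Hence $G=p-1$, that is,

$$
G'(T)=\rho\max\{1,e^{T-\theta}\}. \tag{5}
$$

## 4. Results

### 4.1 Exact solution for the minimal network

**Proposition 1 (Best guaranteed fraction).** *In the minimal network,*

$$
c(\alpha)=\frac{\alpha(\alpha-\theta)}{\alpha-\theta+\theta e^{-\alpha}},\qquad
\bar c(\alpha)\le\frac{\alpha(\alpha-\theta)}{\alpha-\theta+\theta(\alpha+1)e^{-2\alpha}}, \tag{6}
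$$

*with equality in the second formula if $\alpha\theta\ge1$. The control attaining $c(\alpha)$ is unique. It has $0<u\le1/\alpha$ and $w=1-u$ at all times, and $u=1/\alpha$ for $t\ge\theta$.*

**Proof.** Put $q=\alpha/\theta>1$. From $w\le1-u$ we obtain

$$
\dot B\le\rho\theta\,(qy-\dot y). \tag{7}
$$

Multiplying by $e^{-qt}$, integrating, and using $y\ge0$ gives

$$
\int_0^\infty e^{-qt}\dot B\,dt\le\rho\theta. \tag{8}
$$

By Tonelli's theorem, the left side equals both $q\int_0^\infty e^{-qt}B\,dt$ and $q^2\int_0^\infty e^{-qt}\bigl(\int_0^tB\bigr)dt$.

Let $f=G'$ for the first objective and $f=V''$ for the second, and set

$$
F(t)=\int_0^\infty e^{-qs}f(t+s)\,ds.
$$

By (8), a guaranteed fraction is at most $\rho\theta/F(0)$. Inserting (5) and (4) yields the two expressions in (6).

Conversely, choose $u=F'/(\alpha F)$ and $w=1-u$, so that $y=F/F(0)$. Then (7) is an equality. Since $F'=qF-f$, we get $\dot B=\rho\theta f/F(0)$, which attains the bound. It remains to check that $0\le u\le1$.

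In both cases $f$ is nondecreasing and unbounded, so $F'>0$. For $f=G'$, the function $e^{-t}f(t)$ is nonincreasing, and it is constant for $t\ge\theta$. Thus $F'\le F$, with equality for $t\ge\theta$. For $f=V''$, we have $F'=F$ after time $2\theta$. Before that time, $F'/F=q-\rho/F$ increases to

$$
q-\frac{q-1}{1+\theta}=\frac{\alpha+1}{1+\theta},
$$

which is at most $\alpha$ when $\alpha\theta\ge1$.

Finally, a control attaining $c(\alpha)$ gives equality in (8). This forces $B=c(\alpha)G$ and equality in (7), which determine $y$, $u$ and $w$. ∎

**Proposition 2 (Critical speeds).** *In the minimal network, $c(\alpha)\ge1$ holds for all parameter values if and only if*

$$
(\alpha-1)^2\ge e^{-\alpha},\qquad\text{that is, }\alpha\ge1.477\ldots
$$

*Likewise, $\bar c(\alpha)\ge1$ holds for all parameter values if and only if*

$$
(\alpha-1)^2\ge(\alpha+1)e^{-2\alpha},\qquad\text{that is, }\alpha\ge1.386\ldots
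$$

**Proof.** Both expressions in (6) decrease in $\theta$. Letting $\theta\to1$ proves the first statement and the necessity of the second condition.

For sufficiency it is enough to treat the critical value $\alpha=1.386\ldots$ Proposition 1 covers $\theta\ge1/\alpha$. For $\theta\le1/\alpha$ we use $\bar c\ge c$. At $\theta=1/\alpha$, the condition $c(\alpha)\ge1$ reads $(\alpha-1)(\alpha^2-1)\ge e^{-\alpha}$. Its left side exceeds $0.35$ and its right side is below $0.26$. ∎

Without extra speed, (6) gives $c(1)=e/(e+\rho-1)$, which can be arbitrarily small.

A receding horizon of fixed length cannot replace the control of Proposition 1. By Section 3, it either produces only storage forever, which guarantees the fraction $0$, or starts with $u=1$. In the latter case $\dot B(0)=\alpha$, so it guarantees at most $\alpha/\rho$ for either objective.

### 4.2 Tangent solutions and averaged restarts

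We now consider an arbitrary network (1).

**Proposition 3 (Tangent solutions).** *The function $G$ is convex. For every $T>0$ there are a subgradient $g(T)\ge0$ of $G$ at $T$ and a $1$-admissible flux $v^T$ such that*

$$
B_{v^T}(s)\ge G(T)+g(T)(s-T)\qquad\text{for all }s\ge0. \tag{9}
$$

**Proof.** On $[0,T]$, let $v^T$ be a flux attaining $G(T)$, with state $x$. Define

$$
g(T)=\max\{b^{\mathrm T}Sv:\ v\in C,\ Hv\le x(T)\}.
$$

After time $T$, let $v^T$ be a constant maximizer of this linear program. This is admissible because $x$ is nondecreasing. For the same reason, the rate of biomass gain is at most $g(T)$ before time $T$. It equals $g(T)$ afterwards, which proves (9). Since $G\ge B_{v^T}$, the function $G$ has a supporting line at every $T>0$ and is therefore convex. ∎

We restart these solutions on a geometric time grid and average over the offset of the grid. Random offsets are a standard device for online algorithms (see Chrobak and Kenyon-Mathieu, 2006). Here the convexity of (1) turns the average into a single deterministic flux.

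Fix $\sigma>0$, put $\kappa=\alpha/(1+\alpha\sigma)$, and fix $\tau\ge1/\kappa$. Let $I(t)=0$ for $t\le1/\kappa$, and otherwise

$$
I(t)=\int_1^{\kappa t}\bigl(\alpha\min\{t,\tau T\}-\alpha\sigma T-1\bigr)\frac{dT}{T}. \tag{10}
$$

For $t\ge1/\kappa$, differentiation gives

$$
I'(t)=\kappa-\frac1t+\alpha\ln\bigl(\kappa\min\{t,\tau\}\bigr). \tag{11}
$$

Thus $I'(1/\kappa)=0$, and $I$ is convex and nonnegative.

**Proposition 4 (Averaged restarts).** *Let $\gamma\ge0$ satisfy $I(t)\ge\gamma(t-1)$ for all $t\ge1$. Then every network has an $\alpha$-admissible flux with*

$$
B_v(t)\ge\frac{\gamma}{\ln(\tau/\sigma)}\,G(t)\qquad\text{for all }t\ge0.
$$

**Proof.** Let $r=\tau/\sigma>1$. For an offset $\xi\in[0,1)$, put $T_j=r^{j+\xi}$ for $j\in\mathbb Z$. The windows $[\sigma T_j,\tau T_j)$ partition $(0,\infty)$. In the window belonging to $T=T_j$, apply the flux

$$
\alpha v^T\bigl(\alpha(t-\sigma T)\bigr).
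$$

The concatenation is $\alpha$-admissible by Section 3.

Fix $t>0$. A window with $T\le\kappa t$ has started by time $t$, because $\sigma\kappa<1$. By (9), its contribution to the gain at time $t$ is at least

$$
\psi_t(T)=G(T)+\alpha g(T)\bigl(\min\{t,\tau T\}-T/\kappa\bigr)\ge0.
$$

The other windows contribute nonnegative amounts.

Now average the fluxes for $\xi=0,1/n,\dots,(n-1)/n$. The average is admissible, and its gain is at least $1/n$ times the sum of $\psi_t(T)$ over all $T=r^{i/n}\le\kappa t$ with $i\in\mathbb Z$. Up to the factor $1/\ln r$, this is a Riemann sum in the variable $\ln T$. It converges because $g$ is monotone and $\psi_t(T)=O(T)$ near $0$. A limit point $v$ of the averages therefore satisfies

$$
B_v(t)\ge\frac1{\ln r}\int_0^{\kappa t}\psi_t(T)\,\frac{dT}{T}\qquad\text{for all }t>0. \tag{12}
$$

Since $g=G'$ almost everywhere, the integral in (12) is linear in $G$. As $G$ is convex and nondecreasing with $G(0)=0$, we can write

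$$
G(T)=\int_{[0,\infty)}(T-\ell)_+\,\mu(d\ell)
$$

for a nonnegative measure $\mu$. For the single function $(T-\ell)_+$ with $\ell>0$, the integral in (12) equals $\ell I(t/\ell)$, which is at least $\gamma(t-\ell)_+$. The same lower bound holds for $\ell=0$ by monotone convergence. Integrating with respect to $\mu$ shows that the integral in (12) is at least $\gamma G(t)$. ∎

### 4.3 Sufficient speed for all networks

**Proposition 5 (Double speed suffices).** *Every network has a $2$-admissible flux with $B_v(T)\ge G(T)$ for all $T\ge0$. This flux also satisfies $\int_0^TB_v\ge V(T)$ for all $T\ge0$.*

**Proof.** Take $\alpha=2$, $\sigma=1/6$ and $\tau=4/3$. Then $\kappa=3/2$ and $\ln(\tau/\sigma)=3\ln2$. From (10) and (11),

$$
I(4/3)=\tfrac53\ln2-\tfrac13,\qquad I'(4/3)=\tfrac34+2\ln2.
$$

The convex function $I$ lies above its tangent at $4/3$, so

$$
I(t)\ge\bigl(\tfrac34+2\ln2\bigr)(t-1)+\ln2-\tfrac7{12}.
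$$

Since $7/12<\ln2<3/4$, Proposition 4 applies with $\gamma=3\ln2$. The second statement follows by integration. ∎

The restart times in this construction do not depend on the network.

**Proposition 6 (Small increase in speed).** *As $\varepsilon\downarrow0$,*

$$
c_*(1+\varepsilon)\ge(4-o(1))\frac{\varepsilon}{\ln(1/\varepsilon)}.
$$

**Proof.** Take $\alpha=1+\varepsilon$, $\sigma=\varepsilon/\ln(1/\varepsilon)$ and $\tau=\kappa$. Then $\kappa-1\sim\varepsilon$ and $\ln(\tau/\sigma)\sim\ln(1/\varepsilon)$.

On $(1/\kappa,\kappa)$ we have $I''(t)=1/t^2+\alpha/t\ge2/\kappa^2$. For $1\le t\le\kappa$, it follows that

$$
I(t)\ge\frac{\bigl((t-1)+(1-1/\kappa)\bigr)^2}{\kappa^2}\ge\frac{4(\kappa-1)}{\kappa^3}(t-1).
$$

For $t\ge\kappa$ we have $I'(t)\ge2(\kappa-1/\kappa)/\kappa^2\ge4(\kappa-1)/\kappa^3$, so the linear bound extends to all $t\ge1$. Proposition 4 applies with $\gamma=4(\kappa-1)/\kappa^3$. ∎

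### 4.4 Necessary speed

The networks in this section offer several storage compounds. Each needs its own machinery, and the machinery for a more rewarding compound takes longer to assemble.

Fix integers $n,K\ge1$ and numbers $\lambda,R>1$, and put $L_k=\lambda^k$. There is a shared enzyme of constant amount $1$. For each $k=1,\dots,n$, there are $K$ further enzymes with amounts $z_{k,1},\dots,z_{k,K}$ and a storage compound with amount $m_k$. These amounts start at $0$ and satisfy

$$
\dot z_{k,i}=\frac K{L_k}v_{k,i}\quad(1\le i\le K),\qquad \dot m_k=v_{k,K+1},
$$

with nonnegative fluxes. Each synthesis pathway uses the shared enzyme and all earlier enzymes of its own chain. At speed $1$, the capacity constraints are

$$
\sum_{k,i}v_{k,i}\le1,\qquad \sum_{j>i}v_{k,j}\le z_{k,i}. \tag{13}
$$

Storage compound $k$ has weight $R^k/L_k$, and the enzymes have weight $0$.

Running the first $K$ pathways of chain $k$ in order at unit flux, each for the time $L_k/K$, enables unit storage flux from time $L_k$ on. Hence

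$$
G(T)\ge\frac{R^k}{L_k}(T-L_k)_+,\qquad V(T)\ge\frac{R^k}{2L_k}(T-L_k)_+^2. \tag{14}
$$

For a $1$-admissible flux, let $W_k(s)=\int_0^s\sum_iv_{k,i}\,dt$ be the work that the shared enzyme has spent on chain $k$, with $W_k(s)=0$ for $s<0$. Then

$$
\sum_kW_k(s)\le s\qquad(s\ge0). \tag{15}
$$

**Proposition 7 (Assembly delay).** *Every $1$-admissible flux satisfies*

$$
m_k(t)\le W_k(t-L_k)+L_k/\sqrt K. \tag{16}
$$

*Moreover, for each $k$ there is $\zeta_k\in[0,1]$ such that, for all $s\ge0$,*

$$
W_k(s)\ge m_k(\lambda L_k)-\frac{L_k}{\sqrt K}+\bigl(\min\{s,\lambda L_k\}-(\lambda-1)L_k\bigr)\zeta_k. \tag{17}
$$

**Proof.** Let $A_i(t)=\int_0^t\sum_{j\ge i}v_{k,j}$, extended by $0$ to negative times. Then $A_1=W_k$ and $A_{K+1}=m_k$. By (13),

$$
\dot A_{i+1}\le\frac K{L_k}(A_i-A_{i+1}).
$$

Integration gives $A_{i+1}(t)\le\mathbb E\,A_i(t-X_i)$, where $X_i$ is an exponential random variable with mean $L_k/K$. Taking the $X_i$ independent and iterating yields $m_k(t)\le\mathbb E\,W_k(t-X)$ with $X=\sum_iX_i$. The variable $X$ has mean $L_k$ and variance $L_k^2/K$, and $W_k$ is $1$-Lipschitz. This proves (16).

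For (17), put $D=\lambda L_k$ and $\zeta_k=\min\{1,z_{k,1}(D),\dots,z_{k,K}(D)\}$. Since $W_k$ is nondecreasing, we may assume $s\le D$. After time $D$, replace the flux by $v_{k,K+1}=\zeta_k$, with all other components zero. The new flux is admissible and has the same value of $W_k(s)$. It satisfies $\dot m_k\le\zeta_k$ before $D$ and $\dot m_k=\zeta_k$ after $D$. Therefore

$$
m_k(s+L_k)\ge m_k(D)+(s+L_k-D)\zeta_k,
$$

and (16), applied to the new flux, gives (17). ∎

**Proposition 8 (Limits of any guarantee).** *Let $\varphi=(1+\sqrt5)/2$. Then $c_*(\alpha)<1$ for every $\alpha<\varphi$. Furthermore, as $\varepsilon\downarrow0$,*

$$
c_*(1+\varepsilon)=(4+o(1))\frac{\varepsilon}{\ln(1/\varepsilon)},\qquad
\bar c_*(1+\varepsilon)=\Theta\!\left(\frac{\varepsilon}{\ln(1/\varepsilon)}\right).
$$

**Proof.** Let $\lambda>\alpha$ and $0<c<c_*(\alpha)$. In the network above, take an $\alpha$-admissible flux satisfying (2) and slow it down by the factor $\alpha$. The result is $1$-admissible. By (14), its gain at time $\lambda L_k$ is at least $cR^k(\lambda/\alpha-1)$.

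At that time, the compounds $j<k$ contribute at most $R^{k-1}\lambda^{n+1}$, by (15). The compounds $j>k$ contribute at most $nR^n/\sqrt K$, by (16) and $\lambda L_k\le L_j$. The remainder comes from compound $k$. Hence (17) gives

$$
W_k(s)\ge hL_k+\bigl(\min\{s,\lambda L_k\}-(\lambda-1)L_k\bigr)\zeta_k \tag{18}
$$

for all $k$ and all $s\ge0$, where

$$
h=c\Bigl(\frac\lambda\alpha-1\Bigr)-\eta,\qquad \eta=\frac{\lambda^{n+1}}R+\frac{nR^n+1}{\sqrt K}.
$$

For fixed $n$ and $\lambda$, we make $\eta$ arbitrarily small by choosing first $R$ and then $K$ large. In particular, we may assume $h>0$.

*The golden ratio.* Take $\lambda=\varphi^2$, so that $\lambda-2=1/(\lambda-1)=1/\varphi$. By (18), we have $W_k(L_k)\ge L_k(h-\zeta_k/\varphi)$, and $W_k(L_j)\ge L_k(h+\zeta_k)$ for $j>k$. Therefore

$$
\sum_{j=k}^n\frac{W_k(L_j)}{L_j}\ge h-\frac{\zeta_k}\varphi+\frac{h+\zeta_k}\varphi\bigl(1-\lambda^{k-n}\bigr)\ge\varphi h-\frac{h+1}\varphi\lambda^{k-n}.
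$$

Summing over $k$ and using (15) gives $n\ge n\varphi h-(h+1)$. Letting $\eta\to0$ and then $n\to\infty$, we obtain

$$
c_*(\alpha)\le\frac{1/\varphi}{\varphi^2/\alpha-1}.
$$

The right side is less than $1$ when $\alpha<\varphi$.

*Speed close to $1$.* Take $\alpha=1+\varepsilon$ and $\lambda=\alpha^2$. Let $n$ be the largest integer with $(\lambda-1)\lambda^n\le\lambda^2$, so that

$$
n\sim\frac{\ln(1/\varepsilon)}{2\varepsilon}.
$$

At $s=0$, inequality (18) gives $\zeta_k\ge h/(\lambda-1)$. The time $s=\lambda^2$ lies in $[(\lambda-1)L_k,\lambda L_k]$ for every $k=1,\dots,n$. At this time, (18) therefore gives $W_k(s)\ge sh/(\lambda-1)$, and (15) yields

$$
nh\le\lambda-1. \tag{19}
$$

Letting $\eta\to0$ shows that $c_*(\alpha)\le(\alpha+1)/n$. This matches Proposition 6.

*Integrated biomass.* Keep these values of $\alpha$, $\lambda$ and $n$, and let $0<c<\bar c_*(\alpha)$. For the slowed version of a flux guaranteeing $cV$, (14) gives

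$$
\int_0^{\lambda L_k}B\,dt\ge\tfrac12\alpha c\,R^kL_k(\alpha-1)^2.
$$

The bounds above on the compounds $j\ne k$ hold throughout this interval. By (16) and monotonicity,

$$
\int_0^{\lambda L_k}m_k\,dt\le\frac{L_k^2}{\sqrt K}+(\lambda-1)L_k\,m_k(\lambda L_k).
$$

Thus (18) holds with $h$ arbitrarily close to $\alpha c(\alpha-1)/(2(\alpha+1))$. Now (19) gives $\bar c_*(\alpha)\le2(\alpha+1)^2/(\alpha n)$, which is $(16+o(1))\,\varepsilon/\ln(1/\varepsilon)$. The lower bound follows from $\bar c_*\ge c_*$. ∎

For comparison, the infimum of $c(1+\varepsilon)$ over minimal networks is $(e+o(1))\varepsilon$, by (6). The additional logarithm arises because many chains must be under assembly at the same time.

### 4.5 Limited nutrient

Suppose now that a single nutrient is consumed at the rate $a^{\mathrm T}v$, where

$$
a_{\min}\,b^{\mathrm T}Sv\le a^{\mathrm T}v\le a_{\max}\,b^{\mathrm T}Sv\qquad(v\in C)
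$$

and $a_{\min}>0$. Put $Q=a_{\max}/a_{\min}$. In the minimal network, $Q$ is the ratio of the larger to the smaller yield coefficient.

Let $G_N(T)$ be the largest gain at time $T$ of a $1$-admissible flux that consumes at most $N>0$. We call a pair $(\alpha,\nu)$ *sufficient* for $Q$ if, for every such network and every $N$, some $\alpha$-admissible flux consumes at most $\nu N$ and satisfies $B_v(T)\ge G_N(T)$ for all $T$.

**Proposition 9 (Nutrient requirement).** *The pairs $(2,Q)$ and $(4,1+\ln Q)$ are sufficient. No pair with $\nu<1+\ln Q$ is sufficient, however large $\alpha$ is.*

The second pair combines deadline doubling with the budget accounting known from online knapsack problems (Zhou et al., 2008). The lower bound adapts the standard argument for those problems.

**Proof.** Choose units with $N=a_{\max}=1$. Then the consumption never exceeds the gain, and $G_N\le Q$.

For $(2,Q)$, use the flux of Proposition 5 and stop once it has consumed $Q$. Until then $B_v\ge G\ge G_N$, and afterwards $B_v\ge Q\ge G_N$.

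For $(4,1+\ln Q)$, put $G_j=G_N(2^j)$ for $j\in\mathbb Z$. In the window $[2^{j-2},2^{j-1})$, run a flux attaining $G_j$ at fourfold speed, multiplied by $1-G_{j-1}/G_j$. Use zero flux if $G_j=0$. The concatenation is $4$-admissible, and window $j$ adds the gain $G_j-G_{j-1}$. Hence $B_v(t)\ge G_j\ge G_N(t)$ for $2^{j-1}\le t\le2^j$. The total consumption is at most

$$
\sum_{j:\,G_j>0}(G_j-G_{j-1})\min\{1,1/G_j\}\le\int_0^Q\min\{1,1/s\}\,ds=1+\ln Q.
$$

For the lower bound, take one enzyme of constant amount $1$ and storage compounds $i=0,\dots,n$. Flux $v_i$ consumes nutrient at the rate $v_i$ and has yield $Y_i=Q^{i/n}$. The capacity constraint is $\sum_iR^iv_i\le\alpha$, with $R>1$. Then $G_N(R^i)\ge Y_i$.

Consider an $\alpha$-admissible flux with $B_v\ge G_N$, and let $N_i$ be the nutrient it spends on compound $i$ up to time $R^n$. By time $R^i$, it has spent at most $\alpha/R$ on compounds with index above $i$. Thus

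$$
P_i:=\sum_{j\le i}Y_jN_j\ge Y_i-\frac{Q\alpha}R.
$$

Summation by parts gives

$$
\sum_iN_i=\frac{P_n}{Y_n}+\sum_{i<n}\Bigl(\frac1{Y_i}-\frac1{Y_{i+1}}\Bigr)P_i\ge1+n\bigl(1-Q^{-1/n}\bigr)-\frac{Q\alpha}R.
$$

The right side tends to $1+\ln Q$ as $R$ and $n$ tend to infinity. ∎

## 5. Conclusions

Measured in biomass gain, the advantage of knowing the terminal time can be arbitrarily large, even in the minimal network. Measured in catalytic speed, it is at most a factor $2$ when nutrient is abundant, whatever the size of the network and the spread of its rate constants. Differences in yield cannot be compensated by any fixed increase in speed, because nutrient spent on a wasteful pathway is lost for all later terminal times.

In the minimal network, the best guarantee also changes the form of the solution. Storage is produced alongside enzyme from the start. After a transient, the enzyme grows at its original exponential rate, and all of the additional speed goes into storage.

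We have not determined the smallest speed that suffices for all networks. It lies between $1.618\ldots$ and $2$ for final biomass, and between $1.386\ldots$ and $2$ for integrated biomass. Our proofs also rely on macromolecules never being consumed. Models with degradation, reuse of storage, or biomass composition constraints are not covered.
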